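# Counting Traps: A Tight Impossibility Theorem for Strong Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark is *strong* if no efficient attacker can remove it while keeping the response good. Zhang et al. (2023) gave a generic attack that uses a quality oracle and a perturbation oracle. Their analysis assumes that the resulting random walk mixes rapidly, an assumption that later experiments have disputed.

We remove this assumption and identify the quantity that replaces it. A *trap* is a set of responses that can hold the walk for more than $\tau$ steps in expectation. Let $\kappa(\tau)$ be the fractional packing number of the traps. For arbitrary oracles and a given quality target, $O(\tau\log(1/\eta))$ queries remove any watermark of false positive rate $\epsilon$, except with probability $\epsilon\kappa(\tau)+\eta$. For every Markov chain we prove a matching black-box lower bound against all adaptive attackers.

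We also show that the original theorem needs a correction when the quality target depends on the watermarked response, since the target can carry the key. Under the original assumptions, with quality tolerance $\gamma$, the optimal success guarantee is exactly $\max\{0,1-\lceil1/\gamma\rceil\epsilon\}$.

## 1 Introduction

A watermarking scheme uses a secret key to alter how a generative model samples, so that the key holder can recognize the outputs later. Its value against deliberate misuse depends on whether a user can turn a marked response into an unmarked one that is equally useful.

Zhang et al. (2023) proposed a way to do so against any scheme. The attacker repeatedly proposes an edit and keeps it if the result is still good. Once this walk has mixed, the detector should accept its endpoint only by accident. However, Harel-Canada et al. (2025) found that texts can be traced to their origin after hundreds of edits. They also argued that good responses may form disconnected islands.

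Slow mixing defeats the analysis, but it need not protect the watermark. We ask which property of the walk actually decides whether a watermark can survive.

**The condition in brief.** A scheme with false positive rate $\epsilon$ may flag each response under only an $\epsilon$ fraction of its keys. A single region that holds the walk is therefore of little use to it. It needs about $1/\epsilon$ such regions, essentially disjoint, from which the key can choose. We prove that this is the only way to withstand the attack.

### 1.1 Theoretical Results

**Theorem 1 (Main result, informal).** *Fix a quality target, and let $\kappa(\tau)$ be the trap number of the walk at that target.*

1. *One attacker, making $O(\tau\log(1/\eta))$ queries, removes every watermark of false positive rate $\epsilon$, except with probability $\epsilon\kappa(\tau)+\eta$.*
2. *For every Markov chain, any attacker making at most $\eta\tau$ queries fails with probability at least $\min\{1,\epsilon\kappa(\tau)\}-2\eta$, for some such scheme and some oracles that run the chain.*

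The formal versions are Theorems 2 and 3. They compare with the earlier theorem as follows.

| | Zhang et al. (2023) | This paper |
|---|---|---|
| Walk | irreducible and aperiodic | arbitrary |
| Chance that an edit keeps quality | at least $\epsilon_{\sf pert}$ everywhere | arbitrary |
| Time scale of the attack | mixing time divided by $\epsilon_{\sf pert}$ | first $\tau$ with $\kappa(\tau)\ll1/\epsilon$ |
| Lower bound | none | matching, for every chain |

Rapid mixing gives $\kappa\approx1$. When $\epsilon=2^{-\lambda}$, our attack tolerates exponentially many traps, and it can finish exponentially sooner than the walk mixes (Section 4.1).

> **Algorithm 1.** *Input:* a response $y$, a finite set $\Gamma$ of thresholds, and integers $\tau,r\ge1$.
>
> 1. Let $q(y)$ be the largest element of $\Gamma$ that is at most the quality of $y$. If there is none, return $y$.
> 2. Set $y'\gets y$. Repeat at most $8\tau r$ times:
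>    - Perturb $y'$. If the result has quality at least $q(y)$, make it the new $y'$.
>    - Toss a coin with heads probability $1/(2\tau)$. Leave the loop at the $r$-th head.
> 3. Return $y'$.

This is the rejection walk of Zhang et al., with a rounded threshold and a random length. Trap numbers decrease with $\tau$, so the attacker need not estimate them. It can use the largest $\tau$ that its budget allows.

### 1.2 A Thought Experiment

Suppose that a story has one of a million plots. Edits quickly randomize the wording but never change the plot. The walk never mixes, and descendants of stories with different plots can always be told apart. Yet a detector with $\epsilon=10^{-9}$ cannot profit from this, because flagging one whole plot per key would produce too many false positives. Our attack succeeds with probability about $0.999$.

Now suppose that essays receive one of ten grades, and that edits can lower a grade but almost never raise it. Let the key be a grade. The model writes an essay of that grade, and the detector flags exactly the essays of that grade. An attacker who refuses to lose quality is stuck, although the walk above each threshold may mix rapidly. Theorem 5 turns this into a counterexample to the original impossibility theorem.

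## 2 Related Work

**Watermarks and their limitations.** Kirchenbauer et al. (2023), Kuditipudi et al. (2024) and Christ et al. (2024) construct watermarks for language models. The last of these also gives a removal attack on undetectable schemes that let the user specify a response prefix.

Our oracle model and the rejection walk come from Zhang et al. (2023). To our knowledge, theirs is still the strongest statement about arbitrary schemes in this model. The critique of Harel-Canada et al. (2025) is experimental. G. Zhang et al. (2025) allow disconnected graphs for code watermarks, but require mixing within each component and assume that the detector behaves alike on all components. We need neither condition. Francati et al. (2025) find the exact tolerable rate of independent symbol corruption, in a model without oracles. Huang et al. (2023) describe optimal watermarks against a given perturbation graph by a linear program, whereas we study the number of queries an attacker needs.

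**Hitting times and mixing.** Peres and Sousi (2015) and Oliveira (2012) relate mixing to hitting times of large sets. Peres and Sousi use geometric stopping times, an idea they credit to Schramm. Basu, Hermon and Peres (2017) bound mixing times by first waiting for the chain to reach a set of good starting points. Our main lemma builds on both ideas, with a fractional cover in place of the stationary distribution. Escape from small sets is studied by Goel et al. (2006) and Hermon and Peres (2018). The hypothesis of Corollary 2 is a one-scale form of the spectral profile of Goel et al.

**Related techniques.** Comparing a channel with one fixed output measure is standard in converse coding theorems (Polyanskiy et al., 2010). The sum of maxima in Theorem 6 is a Shtarkov (1987) sum. Hiding structure behind random names follows Shoup (1997).

## 3 Secret-Key Watermarking Schemes

### 3.1 Generative Models and Oracles

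We follow the definitions of Zhang et al. (2023). Our bounds hold separately for each model $\mathsf M$ and each prompt, so we fix both and omit the prompt.

**Definition 1 (Oracles).** Responses lie in a finite set $\mathcal Y$. A *quality oracle* is a function $\mathsf Q:\mathcal Y\to[0,1]$. A *perturbation oracle* answers a query $y$ with a fresh sample from $\mathsf P(y,\cdot)$, where $\mathsf P$ is a Markov kernel on $\mathcal Y$. It is *$\epsilon_{\sf pert}$-preserving* if, for every $y$, the sample has quality at least $\mathsf Q(y)$ with probability at least $\epsilon_{\sf pert}$.

### 3.2 Schemes and Attacks

**Definition 2 (Scheme).** A scheme samples a key $k$ and a watermarked model $\mathsf M_k$. Its detector accepts a set $S_k\subseteq\mathcal Y$. It has *false positive rate $\epsilon$* if $\Pr_k[z\in S_k]\le\epsilon$ for every $z\in\mathcal Y$. It is *distortion-free* if the output of $\mathsf M_k$, averaged over keys, has the law of the output of $\mathsf M$.

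**Definition 3 (Attack).** A *$T$-query attacker* receives $y\gets\mathsf M_k$, makes at most $T$ queries in total to $\mathsf P$, $\mathsf Q$ and $\mathsf M_k$, and outputs $y'$. It *succeeds with tolerance $\gamma$* if $y'\notin S_k$ and $\mathsf Q(y')\ge\mathsf Q(y)-\gamma$.

Attackers are *universal*: their code may depend on numerical parameters, but not on the tables of the oracles. The attacker of Zhang et al. is of this kind. Without this requirement, an attacker could have a best response built in, and impossibility would be trivial.

## 4 Impossibility Result

### 4.1 Assumptions and Discussion

Let $V_q=\{y:\mathsf Q(y)\ge q\}$. At threshold $q$, one iteration of Algorithm 1 is a step of the following kernel on $V_q$:
$$K_q(y,z)=\mathsf P(y,z)+\mathbf 1[z=y]\,\mathsf P(y,\mathcal Y\setminus V_q).$$
The accepted proposals alone follow $\bar K_q(y,z)=\mathsf P(y,z)/\mathsf P(y,V_q)$. Zhang et al. assume that $\mathsf P$ is $\epsilon_{\sf pert}$-preserving and that $\bar K_q$ is irreducible and aperiodic for every $q$ above some $q_{\min}$. Their attack runs for the mixing time.

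For a chain $(X_t)$ with kernel $K$ on a finite set $\Omega$, let $\sigma_B=\min\{t\ge0:X_t\notin B\}$.

**Definition 4 (Trap number).** A set $B\subseteq\Omega$ is a *$\tau$-trap* if $\mathbb E_y\sigma_B>\tau$ for some $y\in B$. The expectation may be infinite. The *trap number* is
$$\kappa_K(\tau)=\max\Big\{\sum_B\lambda_B\ :\ \lambda_B\ge0,\ \ \sum_{B\ni z}\lambda_B\le1\text{ for all }z\in\Omega\Big\},$$
where $B$ ranges over the $\tau$-traps. We write $\kappa_q$ for $\kappa_{K_q}$, and set $\kappa_q=0$ if $V_q$ is empty.

A *$\tau$-cover* is a nonnegative measure $w$ with $w(B)\ge1$ for every $\tau$-trap $B$. By linear programming duality, $\kappa_K(\tau)$ is the least total mass of a $\tau$-cover.

**Example.** Let quality be constant, and let $\mathsf P$ be simple random walk on a cycle of odd length $m$. The largest mean exit time from an arc of $j<m$ vertices is $\lfloor(j+1)^2/4\rfloor$. For $2b<m$, the $b^2$-traps are therefore the sets that contain an arc of $2b$ vertices. Weight $1/(2b)$ on each such arc is a packing, and the same weight on each vertex is a cover. Hence $\kappa(b^2)=m/(2b)$.

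With $\epsilon=2^{-\lambda}$ and $m=\lambda2^\lambda+1$, our attack succeeds with probability $0.99$ after $O(\lambda^2)$ queries. The mixing time is $\Theta(\lambda^24^\lambda)$.

### 4.2 Proof Overview of the Impossibility Result

The attacker cannot see the detector. Leaving $S_k$ is therefore not enough, since the walk may return before it stops.

Call the steps up to and including the next head a *round*. Let $u(y)$ be the chance that a round started at $y$ ends in $S_k$. Take an optimal cover $w$, and put $a=\sum_yw(y)u(y)$. The set $\{u>a\}$ has $w$-mass less than one, so it is not a trap. With probability at least $1/2$, the walk leaves it before the round ends. The coin has no memory, so from that moment the chance of ending in $S_k$ is at most $a$.

Over the choice of key, $a$ has mean at most $\epsilon\kappa(\tau)$. Each further round halves the remaining error, and the terms involving $\epsilon\kappa(\tau)$ form a geometric series. Appendix C gives the full argument.

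**Theorem 2.** *Let $\mathsf P$ and $\mathsf Q$ be arbitrary, and let the scheme have false positive rate $\epsilon$. Fix a finite nonempty $\Gamma$, an integer $\tau\ge1$ and $\eta\in(0,1)$. Put $r=\lceil\log_2(2/\eta)\rceil$ and $\rho=\Pr[\mathsf Q(y)<\min\Gamma]$.*

*Algorithm 1 makes at most $8\tau r$ perturbation queries and $8\tau r+1$ quality queries. Except with probability at most*
$$\rho+\eta+\epsilon\sum_{q\in\Gamma}\kappa_q(\tau),$$
*the threshold $q(y)$ exists and the output satisfies $y'\notin S_k$ and $\mathsf Q(y')\ge q(y)$. If the outcome of step 1 is independent of the key, the sum can be replaced by a maximum.*

There are three natural choices of $\Gamma$.

- For a fixed quality target $q$, take $\Gamma=\{q\}$.
- For tolerance $\gamma>0$, take $\Gamma=\{q_{\min}+i\gamma:0\le i<\lceil1/\gamma\rceil\}$.
- For tolerance zero, take all values of $\mathsf Q$ that are at least $q_{\min}$. The attacker then just uses $q(y)=\mathsf Q(y)$.

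The term $\rho$ plays the role of the quality percentile in Zhang et al. It vanishes when $q_{\min}=0$.

**Corollary 1.** *Let $\mathsf P$ be $\epsilon_{\sf pert}$-preserving, and let $t\ge1$.*

*(a) Suppose there are $m$ distributions on $V_q$ such that every row of $\bar K_q^t$ is within total variation distance $\alpha$ of some mixture of them. For $0<\beta<1-\alpha$ and $\tau\ge t/(\beta\epsilon_{\sf pert})$,*
$$\kappa_q(\tau)\le\frac m{1-\alpha-\beta}.$$

*(b) Suppose that $\mathsf P^t(y,z)\le C\mu(z)$ for all $y,z$, where $\mu$ is a distribution. For every $q$ and every $\tau\ge2t/\epsilon_{\sf pert}$, we have $\kappa_q(\tau)\le2C\epsilon_{\sf pert}^{-t}$.*

The mixing assumption is the case $m=1$ of (a), and larger $m$ covers islands. Part (b) assumes nothing about connectivity among good responses. It is useful when $\epsilon$ is exponentially small in $t$.

**On preserving quality exactly.** For reversible oracles, the sum over thresholds costs only a logarithmic factor, however many values $\mathsf Q$ takes.

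**Corollary 2.** *Let $\mathsf P$ be reversible with respect to a positive distribution $\mu$. Put $D=\ln(1/\min_z\mu(z))$ and $\pi_q=\mu(\cdot\mid V_q)$, and let $\delta,\Lambda\in(0,1]$. Suppose that for every value $q\ge q_{\min}$ of $\mathsf Q$,*
$$\langle f,(I-K_q)f\rangle_{\pi_q}\ge\Lambda\langle f,f\rangle_{\pi_q}\qquad\text{whenever }\pi_q(\operatorname{supp}f)<\delta.$$
*Then Algorithm 1, with $\tau=\lceil(2+D)/\Lambda\rceil$ and the third choice of $\Gamma$, succeeds with tolerance zero except with probability $\rho+\eta+\epsilon(1+D)/\delta$.*

Thus only sets whose measure is of order $\epsilon D$ or less have to expand.

## 5 Optimality of the Attack

### 5.1 A Lower Bound for Every Chain

To measure what the oracles alone make possible, we hide the states of a chain behind arbitrary names.

**Definition 5 (Masked copy).** Let $K$ be a kernel on a finite set $\Omega$. An injection $\phi:\Omega\times[N]\to\mathcal Y=\{0,1\}^\ell$ defines a *masked copy* of $K$. Quality is $1$ on the image of $\phi$ and $0$ elsewhere. On input $\phi(\omega,b)$, the perturbation oracle returns $\phi(\omega',b')$, where $\omega'\sim K(\omega,\cdot)$ and the *tag* $b'$ is uniform. It leaves all other strings unchanged.

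A *scheme on $\Omega$* assigns to each key a set $S_k\subseteq\Omega$ and an output law $\mu_k$. Its *lift* accepts $\phi(S_k\times[N])$ and outputs $\phi(\omega,b)$, with $\omega\sim\mu_k$ and $b$ uniform.

In this subsection, success means producing an undetected string of quality $1$. Attackers may know $K$ and have unlimited computation. We assume $N>1/\epsilon$ and $2^\ell>|\Omega|N+T+1$, and we write
$$\xi=\frac{(T+1)^2}N+\frac{(T+1)|\Omega|N}{2^\ell-T-1}.$$
This can be made arbitrarily small by increasing $N$ and then $\ell$.

**Theorem 3.** *Let $K$ be any kernel on a finite set, and let $\tau\ge1$ be an integer.*

*(a) On every masked copy of $K$, against every scheme with false positive rate $\epsilon$ and outputs of quality $1$, Algorithm 1 with $\Gamma=\{1\}$ and $r=\lceil\log_2(2/\eta)\rceil$ fails with probability at most $\epsilon\kappa_K(\tau)+\eta$.*

*(b) For every $T$-query attacker there are a masked copy of $K$, a model, and a distortion-free scheme with false positive rate $\epsilon$ and no false negatives, on which the attacker fails with probability at least*
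$$\min\{1,(\epsilon-1/N)\kappa_K(\tau)\}\,(1-T/\tau)-\xi.$$

Let $F_K(T)$ be the infimum, over $T$-query attackers, of the worst failure probability over all masked copies and all schemes as in (a). Then
$$F_K(16\tau r+1)-\eta\ \le\ \min\{1,\epsilon\kappa_K(\tau)\}\ \le\ F_K(\lfloor\eta\tau\rfloor)+\eta.$$
So the trap number determines the optimal failure probability, up to an additive $\eta$ and a factor in the query count that depends only on $\eta$.

### 5.2 A Lower Bound for Every Generator

A particular generator may never come near most traps. The next result shows that a walk of random length is still the right test of that generator. Define
$$\psi(s)=s+(1-s)\ln(1-s),\qquad\psi(1)=1.$$
Since $\psi'(s)=-\ln(1-s)$, this function is convex and increasing, and $\psi(s)\ge s^2/2$.

**Theorem 4.** *Let $(S_k,\mu_k)$ be a scheme on $\Omega$ with false positive rate $\epsilon$. Suppose that its watermark survives with probability $s$ when $K$ is run for a geometric number of steps of mean $2\tau$.*

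*Then there is another detector for the same generator, also with false positive rate $\epsilon$, such that every $T$-query attacker fails against the lifted scheme on some masked copy with probability at least $\psi(s)-T/(2\tau)-\xi$.*

The generator is unchanged, so it keeps any property such as being distortion-free.

### 5.3 The Cost of Matching the Original Quality

**Theorem 5.** *Let $L\ge2$, $n=\lceil\log_2L\rceil$, $2^\ell\ge256n^2L$ and $0\le\gamma<1/(L-1)$. There is a family of oracles, models and schemes on $\{0,1\}^\ell$ with the following properties.*

1. *$\mathsf P$ is $\frac12$-preserving. For every $q\in[0,1]$, the kernel $\bar K_q$ is irreducible and aperiodic, and it is within total variation distance $4^{-j}$ of stationarity after $32n^2j$ steps.*
2. *The scheme is distortion-free, has no false negatives, and has false positive rate $1/L$. Key generation makes one call to $\mathsf M$, and detection makes two calls to $\mathsf Q$.*
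3. *Every $T$-query attacker, on some member of the family, succeeds with tolerance $\gamma$ with probability at most $(2T+2)L/(2^\ell-L)$.*

For $L=10$, this family meets the hypotheses of Corollary 1 of Zhang et al., which promises success probability about $9/20$. Their Theorems 2 and 6 therefore do not hold as stated for universal attackers. Their proof treats the stationary distribution at threshold $\mathsf Q(y)$ as independent of the key. This is true for each fixed threshold, but $\mathsf Q(y)$ can itself depend on the key. Taking $L=2^n$ shows that the problem persists with negligible $\epsilon$ and polynomial mixing time.

**Corollary 3.** *Under the assumptions of Zhang et al. with $q_{\min}=0$, fix a tolerance $\gamma\in(0,1)$. Consider universal attackers whose query count depends only on $\epsilon$, $\epsilon_{\sf pert}$, $\gamma$ and a bound on the mixing time. The supremum of the success probabilities that they can guarantee is*
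$$\max\{0,1-\lceil1/\gamma\rceil\epsilon\}.$$

## 6 Concluding Remarks

In the oracle model, strong watermarking is possible essentially when the walk has at least $1/\epsilon$ traps at the attacker's time scale. Showing that the walk remembers its origin falls far short of this.

Two limitations remain. We do not estimate trap numbers for natural language or images. Also, Theorems 3(b) and 4 are query lower bounds, and their schemes need not be computationally efficient. Turning many traps into a practical watermark would require sampling and recognizing them efficiently.

## Broader Impact

These results concern an idealized model and provide no tool against a deployed system. They suggest that evaluations of robustness should report the false positive rate together with the number of distinguishable regions that editing fails to leave.

# Appendices

## A Questions and Answers

**Do the experiments of Harel-Canada et al. show that there are many traps?** Their lineage test decides which of two texts an edited text came from. Two islands are enough to pass such a test, so it does not show that $\kappa$ is near $1/\epsilon$. Their attack experiments are separate evidence, and our theorems do not contradict them.

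**What if the quality oracle is unreliable?** Our guarantees refer to the oracle $\mathsf Q$ that the attacker uses. In the setting of Corollary 2 with one threshold $q$, let $E\subseteq V_q$ be the set of responses that it wrongly approves. Applying Lemma 2 below to $S_k\cup E$ adds at most $\pi_q(E)/\delta$ to the failure bound. This term does not grow with the length of the walk.

## B Mathematical Background and Random Walks

For a measure $w$, write $|w|$ for its total mass and $w(f)=\sum_zw(z)f(z)$. If $w$ does not depend on the key, the false positive bound gives
$$\mathbb E_k\,w(S_k)\le\epsilon|w|.\tag{1}$$

Let $G$ be geometric on $\{1,2,\dots\}$ with mean $2\tau$, independent of the chain. Then $\Pr[G\le t]\le t/(2\tau)$. The kernel of one round is $R(y,z)=\Pr_y[X_G=z]$.

Let $g\ge0$, $a\ge0$ and $B=\{Rg>a\}$, and put $\theta_y=\Pr_y[G\le\sigma_B]$. Condition on the path up to $\sigma_B$ and on the event $G>\sigma_B$. Then $G-\sigma_B$ has the law of $G$. By the strong Markov property, the conditional mean of $g(X_G)$ is $Rg(X_{\sigma_B})$, which is at most $a$. Hence
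$$Rg(y)\le\theta_y\|g\|_\infty+(1-\theta_y)a.\tag{2}$$

**Lemma 1.** *Every $\tau$-trap $B$ contains a point $y_B$ such that $\Pr_{y_B}[\sigma_B\le T]\le T/\tau$ for all integers $T\ge0$.*

*Proof.* If exit is impossible from some point of $B$, choose that point. Otherwise $h(y)=\mathbb E_y\sigma_B$ is finite everywhere, because $B$ is finite. Let $y_B$ maximize $h$. The Markov property at time $T$ gives
$$h(y_B)\le T+\Pr_{y_B}[\sigma_B>T]\,h(y_B).$$
Rearrange and use $h(y_B)>\tau$. ∎

## C Extended Impossibility Theorem

Given a kernel $K$ and a $\tau$-cover $w$, define
$$v=\sum_{j=1}^r2^{-(r-j+1)}\,wR^j.\tag{3}$$
Then $|v|\le|w|$. If $wK=w$, then also $v\le w$ pointwise.

**Theorem 6.** *In the setting of Theorem 2, fix a $\tau$-cover $w_q$ of $K_q$ for each $q\in\Gamma$. Let $v_q$ be given by (3), extended by zero outside $V_q$. Then the failure probability is at most*
$$\rho+\eta+\mathbb E\,v_{q(y)}(S_k)\ \le\ \rho+\eta+\epsilon\sum_{z\in\mathcal Y}\max_{q\in\Gamma}v_q(z),$$
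*where $v_{q(y)}=0$ if the threshold does not exist.*

### C.1 Proof of Theorems 6 and 2

**Lemma 2.** *Let $w$ be a $\tau$-cover of a kernel $K$ on $\Omega$. For every $f:\Omega\to[0,1]$ and every $y\in\Omega$,*
$$R^rf(y)\le2^{-r}+v(f).$$

*Proof.* We first show that every $g\ge0$ satisfies
$$\|Rg\|_\infty\le\tfrac12\|g\|_\infty+\tfrac12w(Rg).\tag{4}$$
Put $a=w(Rg)$. If $a\ge\|g\|_\infty$, then (4) follows from $\|Rg\|_\infty\le\|g\|_\infty$.

Otherwise, let $B=\{Rg>a\}$. If $w(B)\ge1$, then
$$a\ge\sum_{z\in B}w(z)Rg(z)>a\,w(B)\ge a,$$
which is impossible. So $w(B)<1$, and $B$ is not a trap. Consequently $\theta_y\le\mathbb E_y\sigma_B/(2\tau)\le1/2$ for every $y$. Since $a<\|g\|_\infty$, inequality (2) gives (4).

Applying (4) to $g=R^{j-1}f$ gives
$$\|R^jf\|_\infty\le\tfrac12\|R^{j-1}f\|_\infty+\tfrac12(wR^j)(f).$$
Iterating over $j=1,\dots,r$ proves the lemma. ∎

*Proof of Theorem 6.* The threshold fails to exist with probability $\rho$. When it exists, the output has quality at least $q(y)$ by construction.

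First remove the limit of $8\tau r$ iterations. Given $k$ and $y$, the output has law $R^r(y,\cdot)$, where $R$ is the round kernel of $K_{q(y)}$. By Lemma 2 with $f=\mathbf 1_{S_k}$, it is detected with probability at most $2^{-r}+v_{q(y)}(S_k)$.

The limit matters only if $8\tau r$ tosses give fewer than $r$ heads. The expected number of heads is $4r$, so by the Chernoff bound this has probability at most $e^{-9r/8}\le2^{-r}$. Since $2^{1-r}\le\eta$, the first bound follows. For the second, apply (1) to the fixed measure $z\mapsto\max_qv_q(z)$. ∎

*Proof of Theorem 2.* Choose optimal covers. Then $\sum_z\max_qv_q(z)\le\sum_q|v_q|\le\sum_q\kappa_q(\tau)$. If the outcome of step 1 is independent of $k$, then (1) gives
$$\mathbb E\,v_{q(y)}(S_k)=\sum_q\Pr[q(y)=q]\ \mathbb E_k\,v_q(S_k)\le\epsilon\max_q\kappa_q(\tau).$$
The query counts are immediate from the algorithm. ∎

### C.2 Proof of Corollary 1

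Suppose that a measure $\nu$ satisfies $\bar K_q^t(y,B)\le\nu(B)+\alpha$ for all $y\in V_q$ and $B\subseteq V_q$. Consider a set $B$ with $\nu(B)\le1-\alpha-\beta$.

Each block of $t$ accepted proposals ends outside $B$ with conditional probability at least $\beta$. So the expected number of proposals accepted up to time $\sigma_B$ is at most $t/\beta$. Each proposal is accepted with conditional probability at least $\epsilon_{\sf pert}$, which gives
$$\epsilon_{\sf pert}\,\mathbb E_y\sigma_B\le\sum_{j\ge1}\Pr_y[\sigma_B\ge j\text{ and proposal }j\text{ is accepted}]\le t/\beta.$$
Thus $B$ is not a $\tau$-trap when $\tau\ge t/(\beta\epsilon_{\sf pert})$. It follows that $\nu/(1-\alpha-\beta)$ is a $\tau$-cover.

For (a), let $\nu$ be the sum of the $m$ distributions. For (b), note that $\bar K_q\le\mathsf P/\epsilon_{\sf pert}$ entrywise. Take $\nu=C\epsilon_{\sf pert}^{-t}\mu$ restricted to $V_q$, with $\alpha=0$ and $\beta=1/2$. ∎

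### C.3 Proof of Corollary 2

The kernel $K_q$ agrees with $\mathsf P$ off the diagonal, so it is reversible with respect to $\pi_q$. Let $B$ be nonempty with $\pi_q(B)<\delta$, and let $A$ be the submatrix of $K_q$ indexed by $B$.

The matrix $A$ is nonnegative and self-adjoint on $L^2(B,\pi_q)$. Its norm therefore equals its largest eigenvalue, which is at most $1-\Lambda$ by hypothesis. For $y\in B$,
$$\Pr_y[\sigma_B>t]=A^t\mathbf 1(y)\le\pi_q(y)^{-1/2}(1-\Lambda)^t\le e^{D/2-\Lambda t}.$$
Summing over $t\ge0$,
$$\mathbb E_y\sigma_B\le1+\int_0^\infty\min\{1,e^{D/2-\Lambda t}\}\,dt=1+\frac{1+D/2}\Lambda\le\tau.$$
So $w_q=\pi_q/\delta$ is a stationary $\tau$-cover, and $v_q\le\pi_q/\delta$.

List the thresholds as $q_1>\dots>q_J$, and put $m_j=\mu(V_{q_j})$ and $m_0=0$. If $\mathsf Q(z)=q_j$, then $\max_q\pi_q(z)=\mu(z)/m_j$. Hence
$$\sum_z\max_q\pi_q(z)=\sum_{j=1}^J\frac{m_j-m_{j-1}}{m_j}\le1+\ln\frac{m_J}{m_1}\le1+D.$$
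Theorem 6 completes the proof. ∎

## D Proofs of Optimality

### D.1 Attacks on Masked Copies

**Lemma 3.** *Fix a scheme on $\Omega$, and choose the injection $\phi$ uniformly at random. Any $T$-query attacker succeeds against the lift with probability at most*
$$\max_{0\le t\le T}\Pr[X_t\notin S_k]+\xi,$$
*where $X_0\sim\mu_k$ and the probability includes the choice of key.*

*Proof.* Consider an ideal experiment that maintains a forest. Each node has a state, a tag and a name.

- The input, and each query to $\mathsf M_k$, create a root whose state is drawn from $\mu_k$.
- A perturbation query on the name of a node with state $\omega$ creates a child whose state is drawn from $K(\omega,\cdot)$.
- A new node receives a uniform tag and a name that is uniform among the strings not yet seen. The attacker receives the name.
- Names have quality $1$. Every other string has quality $0$ and is fixed by the perturbation oracle.

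The attacker's view, which determines the shape of the forest, is generated without reference to the key or the states. Given the view, the key and the state of a node at depth $t$ therefore have the joint law of $(k,X_t)$. To succeed, the attacker must output the name of a node whose state is outside $S_k$. All depths are at most $T$, so its success probability is at most $\max_{t\le T}\Pr[X_t\notin S_k]$.

In the real experiment, reveal $\phi$ only as needed. At each stage, $\phi$ is uniform among the injections that agree with the revealed values and avoid the strings found to have quality $0$. An unused pair (state, tag) thus receives a uniform unseen name. The two experiments can be coupled to agree until one of the following events occurs.

1. A new node repeats an earlier pair. There are at most $T+1$ nodes, so this has probability at most $(T+1)^2/N$.
2. The attacker queries or outputs an unseen string in the image of $\phi$. It has at most $T+1$ attempts, and at most $T+1$ strings have been seen before each. Each attempt succeeds with conditional probability at most $|\Omega|N/(2^\ell-T-1)$.

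These bounds sum to $\xi$. ∎

### D.2 Proof of Theorem 3

(a) Let $f_k(\omega)$ be the fraction of tags $b$ for which $\phi(\omega,b)$ is detected. Then $\mathbb E_kf_k(\omega)\le\epsilon$. Every proposal is accepted, and the hidden state follows $K$. At least one step is taken, so the final tag is uniform and independent of the key and the final state.

Apply Lemma 2 to $f_k$, with an optimal cover of $K$. Without the iteration limit, the detection probability is at most $2^{-r}+\mathbb E_kv(f_k)\le2^{-r}+\epsilon\kappa_K(\tau)$. As before, the limit adds at most $2^{-r}$.

(b) Let $(\lambda_B)$ be an optimal packing, of total weight $\kappa=\kappa_K(\tau)$. We have $\kappa\ge1$, because $\Omega$ is a trap. Put $p=\min\{1,(\epsilon-1/N)\kappa\}$ and fix $\omega_0\in\Omega$. Define the scheme as follows.

- With probability $p$, the key is a trap $B$, chosen with probability $\lambda_B/\kappa$. Use the lift of the detection set $B$ and of the point mass at $y_B$ from Lemma 1.
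- Otherwise, the key is $\phi(\omega_0,b)$ for a uniform tag $b$. The model always outputs this string, and the detector accepts only this string.

Every output is detected. A fixed string is accepted with probability at most $p/\kappa+1/N\le\epsilon$. Taking $\mathsf M$ to be the average of the $\mathsf M_k$ makes the scheme distortion-free.

Let $\phi$ be uniform. Given that the key is a trap, Lemmas 1 and 3 bound the success probability by $T/\tau+\xi$. So the attacker fails with probability at least $p(1-T/\tau)-\xi$ on average over $\phi$, and hence for some $\phi$. ∎

### D.3 Proof of Theorem 4

Let $u_k=R\mathbf 1_{S_k}$. Extend the key by an independent uniform $a\in[0,1)$, and let the new detector accept $B=\{u_k>a\}$. For every $z$, (1) gives
$$\Pr_{k,a}[z\in B]=\mathbb E_ku_k(z)\le\epsilon.$$

Fix $k$ and $y$. By (2), $\theta_y\ge(u_k(y)-a)/(1-a)$. Since also $\theta_y\ge0$,
$$\mathbb E_a\theta_y\ge\int_0^{u_k(y)}\frac{u_k(y)-a}{1-a}\,da=\psi(u_k(y)).$$
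On the other hand,
$$\theta_y\le\Pr_y[\sigma_B>T]+\Pr[G\le T]\le\Pr_y[\sigma_B>T]+T/(2\tau).$$
Average over $k$ and $y\sim\mu_k$. We have $\mathbb Eu_k(y)=s$, so Jensen's inequality gives $\Pr[\sigma_B>T]\ge\psi(s)-T/(2\tau)$. On this event, $X_t\in B$ for all $t\le T$. Apply Lemma 3, and fix an injection that is at least as bad for the attacker as the average. ∎

### D.4 Proof of Theorem 5

The family is indexed by tuples of distinct strings $s_0,\dots,s_{L-1}\in\{0,1\}^\ell$. The string $s_i$ has *level* $i$, and all other strings have level $0$. A string of level $i$ has quality $i/(L-1)$. On an input of level $i$, the perturbation oracle does one of three things.

- With probability $1/2$ it *stays*, returning its input.
- With probability $1/4$ it *jumps* to a uniform string.
- With probability $1/4$ it *descends* to $s_{\max\{0,i-2^h\}}$, where $h$ is uniform in $\{0,\dots,n-1\}$.

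The model $\mathsf M$ outputs a uniformly chosen $s_i$. The key $k$ is one sample of $\mathsf M$, and $\mathsf M_k$ always outputs $k$. The detector accepts $z$ exactly when $\mathsf Q(z)=\mathsf Q(k)$.

*Property 1.* Stays make $\mathsf P$ $\frac12$-preserving. Jumps make every entry of every $\bar K_q$ positive, which gives irreducibility and aperiodicity.

For the mixing bound we use Doeblin's inequality: if all rows of a kernel dominate a common measure of mass $c$, then the kernel contracts total variation distance by a factor $1-c$. For $q=0$, jumps give $c=1/4$ at every step, which suffices.

For $q>0$, we have $V_q=\{s_i,\dots,s_{L-1}\}$ for some $i\ge1$. Let $d<2^n$ be the current level minus $i$. The acceptance probability lies in $[1/2,1]$, so a step of $\bar K_q$ has the following properties.

- It is a jump with probability at most $L2^{-\ell}$.
- If it is not a jump, it does not increase $d$.
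- If $d>0$, then with probability at least $1/(4n)$ it is the descent that removes the leading binary digit of $d$.

The time until either $d=0$ or a jump occurs thus has mean at most $4n^2$. By Markov's inequality and a union bound, the walk is at $s_i$ after $32n^2$ steps, except with probability
$$1/8+32n^2L2^{-\ell}\le1/4.$$
Doeblin's inequality now applies to $\bar K_q^{32n^2}$ with $c=3/4$.

*Property 2.* Each string has one level, and the level of the key is uniform. So the false positive rate is $1/L$. The other claims are immediate.

*Property 3.* Choose the tuple uniformly. Condition on the level $i$ of the key and on $s_0,\dots,s_i$. Strings of level $i$ are detected, and strings of lower level lose more than $\gamma$ in quality. The attacker must therefore output one of $s_{i+1},\dots,s_{L-1}$.

Run the attacker with modified oracles that assign level $0$ to these higher strings. This run is independent of their values. It involves at most $2T+2$ strings, counting the input, the queries, the answers and the output. Each of them is a higher string with probability at most $L/(2^\ell-L)$. If none is, the real run with the same coins is identical, and the attacker fails. The claimed bound holds on average over tuples, and hence for some tuple. ∎

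### D.5 Proof of Corollary 3

Let $L=\lceil1/\gamma\rceil$. Apply Theorem 2 with the grid of $L$ thresholds, and Corollary 1(a) with $m=1$. The success probability is at least
$$1-\eta-\frac{L\epsilon}{1-\alpha-\beta}.$$
Taking enough queries makes $\alpha$, $\beta$ and $\eta$ arbitrarily small.

For the converse, note that $L\ge2$ and $\gamma<1/(L-1)$, so Theorem 5 applies. Its mixing bound does not depend on $\ell$, so we may let $\ell\to\infty$ with $T$ fixed. If $\epsilon\ge1/L$, this shows that no positive success probability can be guaranteed.

If $\epsilon<1/L$, use the detector of Theorem 5 with probability $L\epsilon$, and otherwise use a detector that accepts nothing. This is permitted because the hypotheses of Zhang et al. do not restrict false negatives. The false positive rate is $\epsilon$, and the success probability is at most $1-L\epsilon+o(1)$. ∎
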